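\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{enumerate}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RACO}{R_{\mathrm{ACO}}}
\newcommand{\RNCO}{R_{\mathrm{NCO}}}
\newcommand{\RRCO}{\mathscr{R}_{\mathrm{CO}}}
\newcommand{\SFM}{\mathrm{SFM}}
\newcommand{\Set}[1]{\{#1\}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TU}{\tilde{\mathcal{U}}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\xv}{\mathbf{x}}

\begin{document}

\title{Successive Omniscience in Any Number of Nested or Disjoint Stages: The Worst-Case Cost}
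\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In successive omniscience (SO), $n$ users recover a multiple random source in stages, and each stage makes one user subset locally omniscient.
Ding, Sadeghi and Rakotoarivelo schedule such a process at the minimum sum-rate in $O(n\cdot\SFM(n))$ time, where $\SFM(n)$ is the complexity of submodular function minimization. Their number of stages is dictated by the source and can be one.
We show that, in the same time, any number $K\le n-1$ of pairwise nested or disjoint stages can be scheduled for every source, with sum-rate at most $1+\frac{K-1}{n(n-K)}$ times the minimum of the asymptotic model. This factor is best possible for all $n$ and $K$.
For integer-valued entropies the sum-rate is rounded up, and the rounding alone can pay for almost all $n-1$ stages.
If all stages have to be nested, a relative excess $\epsilon>0$ guarantees $\epsilon n\ln(1+1/\epsilon)-1$ of them, and some sources admit only $O(\epsilon n\log^2(1/\epsilon))$ for $\epsilon\le1/2$.
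Finally, $n-w+1$ nested or disjoint stages are obtained within the factor $\frac{w}{w-1}$ in $O(n\cdot\SFM(w))$ time.
\end{abstract}

\section{Introduction}

Let each user in a finite set $V$ hold one terminal of a multiple random source. Communication for omniscience (CO) \cite{Csiszar2004} asks at which rates the users should broadcast for everyone to learn all terminals. The least sum-rate, and a rate vector attaining it, can be found by submodular function minimization (SFM) \cite{Milo2016,Ding2018}.
Successive omniscience (SO) \cite{Chan2016} divides this task into stages. A subset of the users first exchanges its own data, and from then on it acts as a single super-user.

Earlier work on SO follows two lines.
In \cite{Heidarzadeh2017,Li2017}, a nested sequence of subsets is part of the input, and rates or codes are optimized for that sequence.
In \cite{Chan2016,Ding2017,PartII}, the scheduler chooses the subsets, subject to the total staying at its minimum. The subsets that permit this are called \emph{complimentary}. The universal protocol of \cite{Tyagi2017} also builds up omniscience in groups, which it discovers during transmission.
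The closest result to ours is the multi-stage SO of Ding, Sadeghi and Rakotoarivelo \cite[Corollaries V.2 and V.5]{PartII}. It takes the stages from the principal sequence of partitions (PSP) of the source and runs in $O(|V|\cdot\SFM(|V|))$ time, for real-valued rates (the \emph{asymptotic model}) and for integer-valued rates (the \emph{non-asymptotic model}).

An SO can have up to $|V|-1$ stages. However, the PSP may contain only the two trivial partitions, and the schedule of \cite{PartII} is then the original one-shot problem.
Faster algorithms for SFM \cite{Ene2026}, or for the PSP of a graph \cite{Chandrasekaran2026}, do not change this, since they lead to the same partitions.
To our knowledge, it has not been determined how many stages a given sum-rate guarantees or, equivalently, what $K$ stages cost in the worst case.

\subsection{Contributions}

Write $n=|V|$, and let $R$ be the minimum sum-rate in the asymptotic model.
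Our main result is that, for every source and every $K\in\Set{1,\dotsc,n-1}$, a $K$-stage SO with sum-rate
\begin{equation}\label{eq:intro}
  \Big(1+\frac{K-1}{n(n-K)}\Big)R
\end{equation}
can be computed in $O(n\cdot\SFM(n))$ time, and that no smaller factor holds for all sources. As in the asymptotic schedule of \cite{PartII}, any two stages are nested or disjoint.
For instance, if $n\ge3$, a second stage never costs more than $R/(n(n-2))$, and an excess of $R/n$ buys more than half of the $n-1$ possible stages.

In the non-asymptotic model, \eqref{eq:intro} is rounded up. The gap between $R$ and $\lceil R\rceil$ therefore yields stages at \emph{exactly} the minimum sum-rate. We give sources for which this produces $n-1$ stages while the multi-stage algorithm of \cite{PartII} returns one.

We then consider schedules in which all stages are nested. At sum-rate $(1+\epsilon)R$, our schedule contains at least $\epsilon n\ln(1+1/\epsilon)-1$ nested stages. A family of linear sources shows that this is within a factor $O(\log(1/\epsilon))$ of the best possible guarantee. We do not close this gap.

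Two variants follow. In the first, each stage merges at most $w$ users or super-users, and \emph{every} stage is within the factor $\frac{w}{w-1}$ of its own minimum sum-rate. The second finds $n-w+1$ stages, with a total within the same factor, and solves no SFM problem on more than $w$ elements.

The engine of all these schedules is the known greedy algorithm for the Dilworth truncation \cite{Fujishige2005,Milo2016,Ding2018}. Using its intermediate blocks as stages is an idea of \cite{Ding2017,PartII}. What we add is to run it above the minimum sum-rate, with the users sorted by an optimal rate vector, together with the counting arguments and the converses.

\subsection{Organization}

Section~\ref{sec:model} introduces the model and the greedy pass. Section~\ref{sec:cost} determines the worst-case cost of $K$ stages, and Section~\ref{sec:nested} treats nested stages. Section~\ref{sec:small} contains the two variants. The longer proofs are in the appendices.

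\section{System Model}\label{sec:model}

Let $|V|=n\ge2$. User $i\in V$ observes independent copies of the terminal $\mathsf{Z}_i$ of a discrete source, and $H(X)$ is the joint entropy of the terminals in $X\subseteq V$. The function $H$ is nondecreasing and submodular. For a vector $\rv$, we write $r(X)=\sum_{i\in X}r_i$, and $\rv_X$ is its restriction to $X$.

For $|X|\ge2$, the rate vectors that achieve \emph{local omniscience} in $X$ form the region \cite{Csiszar2004}
\begin{multline*}
  \RRCO(X)=\{\rv_X\colon r(C)\ge H(X)-H(X\setminus C)\\ \text{for all } C\subsetneq X\}.
\end{multline*}
These vectors are nonnegative. Their least sum-rate is \cite{Ding2018}, \cite[Eq.~(1)]{PartII}
\begin{equation}\label{eq:minsum}
  \RACO(X)=\max_{\Pat}\sum_{C\in\Pat}\frac{H(X)-H(C)}{|\Pat|-1},
\end{equation}
where $\Pat$ ranges over the partitions of $X$ with at least two blocks.
In the non-asymptotic model, $H$ and the rates are integer-valued, and the minimum is $\RNCO(X)=\lceil\RACO(X)\rceil$.

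We put $R=\RACO(V)$ and assume $R>0$. If $R=0$, every user already knows the source, and any schedule is achieved with zero rates.

The PAR algorithm of \cite{PartI} computes $R$, and a vector $\xv\in\RRCO(V)$ with $x(V)=R$, in $O(n\cdot\SFM(n))$ time.\footnote{We use $\SFM(\cdot)$ in the sense of \cite{PartI,PartII}, where the SFM routine also solves the parametric problem inside PAR and returns the minimal minimizer. The maximal minimizer is obtained by passing to complements.}

\subsection{Successive Omniscience}

\begin{definition}\label{def:SO}
  A \emph{$K$-stage SO} consists of $K$ distinct subsets of $V$ of size at least two, called \emph{stages}, and a vector $\rv^X\in\RRCO(X)$ for each stage $X$, such that
  \begin{enumerate}[(a)]
    \item $V$ is a stage, and any two stages are nested or disjoint;
    \item $r_i^X\le r_i^Y$ whenever $X\subseteq Y$ are stages and $i\in X$.
  \end{enumerate}
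  Its \emph{sum-rate} is $r^V(V)$. It is \emph{nested} if its stages form a chain. In the non-asymptotic model, all the vectors are integer-valued.
\end{definition}

The stages are run in any order that respects inclusion, and $r_i^X$ is the accumulated rate of user $i$ at the end of stage $X$. Nested schedules are those of \cite[Proposition V.1]{PartII}, and disjoint stages occur in \cite[Corollary V.2]{PartII}. Unlike there, we leave the sum-rate free.

Always $K\le n-1$. Deleting a stage other than $V$ leaves an SO, so a lower bound on the number of stages also provides every smaller number.

For a sum-rate $\alpha$, let
$$f_\alpha(X)=\alpha-H(V)+H(X).$$
A vector $\rv_X$ is \emph{$\alpha$-feasible} if $r(S)\le f_\alpha(S)$ for all nonempty $S\subseteq X$. A nonempty set $S$ is \emph{tight} if $r(S)=f_\alpha(S)$. When $|X|\ge2$ and $X$ is tight, the substitution $C=X\setminus S$ gives
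\begin{equation}\label{eq:equiv}
  \rv_X\in\RRCO(X)\iff \rv_X\text{ is $\alpha$-feasible}.
\end{equation}
In an SO with sum-rate $\alpha$, the set $V$ is tight for $\rv^V$. Hence every stage $X$ satisfies
\begin{equation}\label{eq:nec}
  \RACO(X)\le r^X(X)\le r^V(X)\le f_\alpha(X).
\end{equation}
If $\alpha$ is the minimum sum-rate of the model in question, \eqref{eq:nec} implies that $X$ is complimentary \cite[Theorems 4.2 and 5.2]{Chan2016}.

\subsection{The Greedy Pass}

Label the users $1,\dotsc,n$ and let $V_i=\Set{1,\dotsc,i}$. For a family $\U$ of sets, $\TU$ denotes their union. Algorithm~\ref{algo:pass} is the greedy algorithm for the Dilworth truncation of $f_\alpha$, with users fused as in \cite{Ding2018} and ties resolved in favor of merging. It makes one SFM call per user.

\begin{algorithm}[t]
  \small
  \SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
  \Input{$H$, $\alpha$ and a labeling $1,\dotsc,n$ of $V$}
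  \Output{a rate vector $\rv$ and subsets $X_1,\dotsc,X_n$}
  $\Pat_0\leftarrow\emptyset$\;
  \For{$i=1$ \KwTo $n$}{
    let $\U_i$ be the maximal minimizer, over all $\U\subseteq\Pat_{i-1}$, of $g_i(\U)=f_\alpha(\TU\cup\Set{i})-r(\TU)$\;
    $r_i\leftarrow g_i(\U_i)$ and $X_i\leftarrow\TU_i\cup\Set{i}$\;
    $\Pat_i\leftarrow(\Pat_{i-1}\setminus\U_i)\cup\Set{X_i}$\;
  }
  \caption{Greedy Pass at Sum-Rate $\alpha$}\label{algo:pass}
\end{algorithm}

We call user $i$ a \emph{leaf} if $\U_i=\emptyset$, that is, if $X_i=\Set{i}$. The next lemma collects standard properties of the pass. A proof is included in Appendix~\ref{app:pass}.

\begin{lemma}\label{lemma:pass}
  For any $\alpha$ and any labeling, the following hold.
  \begin{enumerate}[(a)]
    \item $\rv_{V_i}$ is $\alpha$-feasible, and its maximal tight sets are the blocks of the partition $\Pat_i$ of $V_i$.
    \item $r_i\ge0$ if $|\U_i|\ge1$, and $r_i>0$ if $|\U_i|\ge2$.
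    \item If $|\Pat_n|\ge2$, then $\alpha<\sum_{C\in\Pat_n}\frac{H(V)-H(C)}{|\Pat_n|-1}$.
    \item If $\alpha\ge R$, the sets $X_i$ of the non-leaves, with the vectors $\rv_{X_i}$, form an SO with sum-rate $\alpha$. It is integer-valued if $H$ and $\alpha$ are.
  \end{enumerate}
\end{lemma}

The number of stages in (d) is $n$ minus the number of leaves. Our task is to find a labeling with few leaves.

\section{The Cost of $K$ Stages}\label{sec:cost}

\subsection{Achievability}

Algorithm~\ref{algo:sorted} admits first the users who transmit most in an optimal one-shot solution.

\begin{algorithm}[t]
  \small
  \SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
  \Input{$H$, $V$ and $\epsilon\ge0$}
  \Output{an SO with sum-rate $(1+\epsilon)R$}
  call PAR to obtain $R$ and $\xv\in\RRCO(V)$ with $x(V)=R$\;
  label the users so that $x_1\ge x_2\ge\dotsb\ge x_n$\;
  run Algorithm~\ref{algo:pass} with $\alpha=(1+\epsilon)R$\;
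  \Return $(X_i,\rv_{X_i})$ for all non-leaves $i$\;
  \caption{Multi-stage SO by a Sorted Pass}\label{algo:sorted}
\end{algorithm}

The analysis compares the output $\rv$ with $\xv$. Let $\delta=\epsilon R$. Each $X_i$ is tight for $\rv$, while $\xv$ is $R$-feasible by \eqref{eq:equiv}. Since $f_\alpha=f_R+\delta$,
\begin{equation}\label{eq:surplus}
  \begin{aligned}
    r(X_i)&\ge x(X_i)+\delta\quad\text{for all } i,\\
    r(V)&=x(V)+\delta.
  \end{aligned}
\end{equation}
So every leaf exceeds its rate in $\xv$ by at least $\delta$, although the whole system has an excess of only $\delta$. The non-leaves admitted later must make up the difference. They have small rates in $\xv$, so many of them are needed. Appendix~\ref{app:main} turns this into the following bound.

\begin{theorem}\label{theo:main}
  For every source and every $\epsilon\ge0$, Algorithm~\ref{algo:sorted} returns, in $O(n\cdot\SFM(n))$ time, an SO with sum-rate $(1+\epsilon)R$ whose number of stages $N$ satisfies
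  \begin{equation}\label{eq:main}
    N>\frac{\epsilon n}{1+\epsilon n}\,(n-1).
  \end{equation}
  The SO is integer-valued if $H$ and $(1+\epsilon)R$ are.
\end{theorem}

\begin{corollary}\label{coro:K}
  Let $K\in\Set{1,\dotsc,n-1}$ and $\epsilon_K=\frac{K-1}{n(n-K)}$. In $O(n\cdot\SFM(n))$ time one can compute
  \begin{enumerate}[(a)]
    \item in the asymptotic model, a $K$-stage SO with sum-rate $(1+\epsilon_K)R$;
    \item in the non-asymptotic model, a $K$-stage SO with sum-rate $\lceil(1+\epsilon_K)R\rceil$;
    \item in the non-asymptotic model, an SO with the minimum sum-rate $\RNCO(V)$ and more than $\frac{\delta n(n-1)}{R+\delta n}$ stages, all complimentary, where $\delta=\lceil R\rceil-R$.
  \end{enumerate}
\end{corollary}
\begin{IEEEproof}
  The right side of \eqref{eq:main} increases with $\epsilon$ and equals $K-1$ at $\epsilon=\epsilon_K$. This gives (a) and (b). For (c), take $\epsilon=\delta/R$ and use \eqref{eq:nec}.
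\end{IEEEproof}

\begin{example}\label{ex:five}
  In \cite[Example III.4]{PartII}, users $1,\dotsc,5$ hold the independent uniform bits indexed by
  $$bcdhi,\quad efhi,\quad bcej,\quad abcdfgij,\quad abcfij.$$
  Here $H(V)=10$ and $R=6.5$, and $\xv=(1,0.5,0.5,4.5,0)$ is optimal. The users are therefore admitted in the order $4,1,2,3,5$. At $\alpha=\RNCO(V)=7$, they receive the rates $5,1,1,0,0$, and user $4$ is the only leaf. The stages are
  $$\Set{1,4}\subsetneq\Set{1,2,4}\subsetneq\Set{1,2,3,4}\subsetneq V.$$
  This is the largest possible number. The schedule in \cite[Example V.6]{PartII} has three stages at the same sum-rate.
\end{example}

\begin{remark}
  Theorem~\ref{theo:main} controls the total sum-rate. The vector of an earlier stage achieves local omniscience but need not be optimal for that stage, and a stage may require no new transmission. Section~\ref{subsec:every} controls all stages at once. If the schedule of \cite{PartII} already has $K$ stages, it should of course be preferred.
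\end{remark}

\subsection{Converse}

The extremal source is the $n$-user form of a standard example in cooperative data exchange \cite{Rouayheb2010}.

\begin{proposition}\label{prop:sharp}
  Take $n$ batches of $b\ge1$ independent uniform bits, and let user $i$ observe all batches except the $i$th. Then every $K$-stage SO has sum-rate at least $(1+\epsilon_K)R$. Hence Corollary~\ref{coro:K}(a) and (b) are tight for all $n$ and $K$.
\end{proposition}
\begin{IEEEproof}
  Any two users together know all $nb$ bits. In \eqref{eq:minsum}, a singleton block therefore contributes $b/(|\Pat|-1)$, and any other block contributes zero. Thus $\RACO(X)=b|X|/(|X|-1)$ for $|X|\ge2$.

  Let $X$ be a minimal stage. After $X$ is fused into one element, the other $K-1$ stages are distinct nonsingleton sets, pairwise nested or disjoint, on $n-|X|+1$ elements. So $|X|\le n-K+1$. The sum-rate is at least
  $$\RACO(X)\ge b\,\frac{n-K+1}{n-K}=(1+\epsilon_K)\,\frac{bn}{n-1},$$
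  and the last fraction is $R$.
\end{IEEEproof}

\begin{example}\label{ex:batch}
  For this source, no proper subset satisfies \eqref{eq:nec} at $\alpha=R$. The PSP is therefore trivial, and the multi-stage algorithms of \cite{PartII} return the single stage $V$ in both models. If $b\le n-1$, then $\RNCO(V)=b+1=(1+\epsilon_{n-b})R$. Corollary~\ref{coro:K}(b) gives $n-b$ stages at the minimum sum-rate.

  The example also shows that stages cannot be selected independently of each other. For $b=1$ and $n\ge4$, every pair is complimentary in the non-asymptotic model. Yet two disjoint pairs spend four transmissions, whereas $\RNCO(V)=2$.
\end{example}

\section{Nested Stages}\label{sec:nested}

Suppose now that one group of users has to grow from stage to stage. Such a schedule can be extracted from the output of Algorithm~\ref{algo:sorted} by keeping a longest chain. The bounds in \eqref{eq:surplus} limit how quickly the stages can branch, and this forces a long chain. The proof is in Appendix~\ref{app:nested}.

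\begin{theorem}\label{theo:nested}
  For every source and every $\epsilon>0$, the output of Algorithm~\ref{algo:sorted} contains a nested SO with sum-rate $(1+\epsilon)R$ and $L$ stages, where
  $$L+1\ge\frac{\ln(1+1/\epsilon)}{\ln\big(1+1/(\epsilon n)\big)}\ge\epsilon n\ln(1+1/\epsilon).$$
\end{theorem}

For small $\epsilon$, this can be far below \eqref{eq:main}. The next result, proved in Appendix~\ref{app:nestedUB}, shows that most of the loss is unavoidable.

\begin{proposition}\label{prop:nestedUB}
  Let $0<\epsilon\le1/2$ and $k=\lceil\log_2(1/\epsilon)\rceil$, and let $n$ be a multiple of $2^k$. There is a finite linear source on $n$ users for which every nested SO with sum-rate at most $(1+\epsilon)R$ has at most $(k^2+k+1)\,\epsilon n$ stages.
\end{proposition}

\begin{example}
  Let $n=2^k$ and $\epsilon=1/n$. The source in Proposition~\ref{prop:nestedUB} admits only $O(\log^2n)$ nested stages. With disjoint stages allowed, Theorem~\ref{theo:main} provides at least $n/2$ at the same sum-rate.
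\end{example}

\section{Successive Omniscience in Small Stages}\label{sec:small}

The \emph{participants} of a stage $X$ are the maximal stages properly contained in $X$, which act as super-users, together with the remaining users of $X$. Let $q_X\ge2$ be their number. In any SO, $\sum_X(q_X-1)=n-1$. An SO with at least $n-w+1$ stages therefore has at most $w$ participants in each stage.

\subsection{A Guarantee for Every Stage}\label{subsec:every}

In \cite[Corollary V.2]{PartII}, every stage is locally optimal, but a stage may have $n$ participants. Applying Corollary~\ref{coro:K} from the top down gives the trade-off between these two properties. The proof is in Appendix~\ref{app:every}.

\begin{corollary}\label{coro:every}
  For every integer $w\ge2$, one can compute in $O(n^2\cdot\SFM(n))$ time an SO in which each stage $X$ has at most $w$ participants and
  \begin{equation}\label{eq:every}
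    r^X(X)\le\max\Big\{1,\frac{w(|X|-1)}{(w-1)|X|}\Big\}\RACO(X).
  \end{equation}
  In the non-asymptotic model, the right side is rounded up.
\end{corollary}

Such an SO has at least $\frac{n-1}{w-1}$ stages. For the source of Proposition~\ref{prop:sharp} and $w\le n$, a minimal stage already costs at least $bw/(w-1)$, so \eqref{eq:every} cannot be improved at $X=V$.

\subsection{Avoiding the Global Problem}

Algorithm~\ref{algo:sorted} starts by solving the one-shot CO problem on all of $V$. For $K=n-w+1$, its factor is $1+\epsilon_K=\frac{w}{w-1}\cdot\frac{n-1}{n}$. If we give up the second fraction, this first step can be omitted. The proof is in Appendix~\ref{app:linear}.

\begin{theorem}\label{theo:linear}
  Let $w\in\Set{2,\dotsc,n}$ and $h=H(V)-\min_iH(\Set{i})$. An SO with at least $n-w+1$ stages and sum-rate
  $$\max\Big\{R,\frac{w}{w-1}\,h\Big\}\le\frac{w}{w-1}\,R$$
  can be computed in $O(n\cdot\SFM(w))$ time. In the non-asymptotic model, the sum-rate is rounded up.
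\end{theorem}

For fixed $w$, this takes $O(n)$ evaluations of $H$.

\section{Conclusion}

We determined the worst-case cost of a $K$-stage SO with nested or disjoint stages. It is the factor $1+\frac{K-1}{n(n-K)}$ on the asymptotic minimum sum-rate, with rounding in the non-asymptotic model. One call of PAR and one sorted greedy pass attain it.

Two questions remain. For nested stages, the guarantee $\epsilon n\log(1/\epsilon)$ and the converse $\epsilon n\log^2(1/\epsilon)$ differ by a logarithmic factor. Also, our algorithm is optimal in the worst case over sources, and it need not maximize the number of stages for a given source.

\appendices

\section{Proof of Lemma~\ref{lemma:pass}}\label{app:pass}

We prove (a) by induction on $i$. Let $\sigma(S)=f_\alpha(S)-r(S)$, which is submodular. Sets that avoid $i$ are covered by the induction hypothesis, so let $i\in S\subseteq V_i$.
If a block $B\in\Pat_{i-1}$ meets $S$, then $\sigma(B)=0$ and $\sigma(S\cap B)\ge0$. Hence $\sigma(S\cup B)\le\sigma(S)$.
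Let $\U$ consist of all blocks that meet $S$. Adding them one at a time gives
$$\sigma(S)\ge\sigma(\TU\cup\Set{i})=g_i(\U)-r_i\ge0.$$
If $S$ is tight, then $\U$ minimizes $g_i$, so $\U\subseteq\U_i$ and $S\subseteq X_i$. The set $X_i$ is tight by construction. This proves (a).

If $\U_i\ne\emptyset$, the monotonicity of $H$ gives $r_i\ge\sigma(\TU_i)\ge0$. If $|\U_i|\ge2$, then $\TU_i$ is not tight, by (a) for $i-1$. This proves (b).

If $|\Pat_n|\ge2$, then $V$ is not tight. So $\sum_{C\in\Pat_n}f_\alpha(C)=r(V)<\alpha$, which rearranges to (c).

Finally, let $\alpha\ge R$. By (c) and \eqref{eq:minsum}, $X_n=V$, and $r(V)=\alpha$. The sets $X_i$ are distinct, because $i$ is the largest element of $X_i$, and any two are nested or disjoint. By (a) and \eqref{eq:equiv}, $\rv_{X_i}\in\RRCO(X_i)$ for every non-leaf $i$. Definition~\ref{def:SO}(b) holds with equality. Integrality follows by induction from $r_i=g_i(\U_i)$. \hfill\IEEEQED

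\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

The algorithm consists of one call of PAR, a sorting step and at most $n$ SFM calls. By Lemma~\ref{lemma:pass}(d), only \eqref{eq:main} remains to be shown.
Let $1=c_1<\dotsb<c_s$ be the leaves, and let $J$ be the set of the $N=n-s$ other users. If $s=1$, then $N=n-1$ and \eqref{eq:main} holds. Assume $s\ge2$.

Fix $j\in\Set{2,\dotsc,s}$. The set $V_{c_j-1}$ is a disjoint union of one or more of the sets $X_i$. By \eqref{eq:surplus}, $r(V_{c_j-1})\ge x(V_{c_j-1})+\delta$. Subtracting this from $r(V)=x(V)+\delta$ yields
$$\sum_{i\ge c_j}(x_i-r_i)\ge0.$$
Each of the $s-j+1$ leaves in this sum contributes at most $-\delta$, again by \eqref{eq:surplus}.
All users in $J$ have $r_i\ge0$. Moreover, $|\Pat_{c_s}|\ge2$ and $|\Pat_n|=1$, so some $i>c_s$ has $|\U_i|\ge2$, and then $r_i>0$ by Lemma~\ref{lemma:pass}(b). Therefore
\begin{equation}\label{eq:suffix}
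  \sum_{i\in J\colon i>c_j}x_i>(s-j+1)\,\delta,\qquad j=2,\dotsc,s.
\end{equation}

The case $j=s$ and the sorting imply $x_{c_s}>0$. Put $y_1=0$ and $y_j=1/x_{c_j}$ for $j\ge2$, so that $y_1<y_2\le\dotsb\le y_s$. Multiply \eqref{eq:suffix} by $y_j-y_{j-1}$ and sum over $j$.
On the left, a user $i\in J$ with $i>c_2$ contributes $x_i/x_{c_j}$, where $c_j$ is the last leaf before $i$. By the sorting, this is at most $1$. On the right, the sum equals $\delta\sum_{j=2}^sy_j$. Thus
\begin{equation}\label{eq:harmonic}
  N>\delta\sum_{j=2}^s\frac1{x_{c_j}}.
\end{equation}

Let $A=\sum_{j=1}^sx_{c_j}$. As $x_{c_1}$ is the largest term, the mean of $x_{c_2},\dotsc,x_{c_s}$ is at most $A/s$. By the inequality between the arithmetic and harmonic means, \eqref{eq:harmonic} gives $NA>\delta s(s-1)$.
On the other hand, \eqref{eq:suffix} with $j=2$ gives $A=R-x(J)\le R-(s-1)\delta$. Combining the two,
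$$NR>\delta(s-1)(s+N)=\delta n(n-1-N).$$
Dividing by $R$ gives $N(1+\epsilon n)>\epsilon n(n-1)$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{theo:nested}}\label{app:nested}

For $a,b>0$ and an integer $d\ge1$, define
$$M_d(a,b)=\sum_{l=0}^{d-1}a^{1-l/d}\,b^{l/d}.$$
This function is nondecreasing in $a$ and in $b$. It is concave and homogeneous of degree one, and therefore superadditive.

For each user $i$, let
$$a_i=\frac{r(X_i)-x(X_i)}{\delta},\qquad b_i=\frac{r(X_i)}{\delta}.$$
By \eqref{eq:surplus}, $b_i\ge a_i\ge1$. Let the \emph{height} of $X_i$ be the largest number of sets, singletons included, in a chain of sets $X_j$ contained in $X_i$. We claim that
\begin{equation}\label{eq:claim}
  |X_i|\le M_d(a_i,b_i)\quad\text{if $X_i$ has height at most $d$.}
\end{equation}

We use induction on $i$. For a leaf, $|X_i|=1\le a_i\le M_d(a_i,b_i)$. Let $i$ be a non-leaf, so that $d\ge2$. Write $m=|X_i|$, $M=M_d(a_i,b_i)$ and $t=(b_i/a_i)^{1/d}\ge1$. Then $M=a_i(1+t+\dotsb+t^{d-1})$, and so
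\begin{equation}\label{eq:geom}
  (t-1)M=b_i-a_i,\qquad M_{d-1}(a_it,b_i)=M-a_i.
\end{equation}
Suppose that $m>M$. User $i$ has the smallest entry of $\xv$ in $X_i$. Hence
$$\frac{x_i}{\delta}\le\frac{b_i-a_i}{m}\le t-1\le a_i(t-1).$$
The sets $X_j\in\U_i$ partition $X_i\setminus\Set{i}$. Since $r_i\ge0$, summing over them gives
$$\sum_ja_j\le a_i+\frac{x_i}{\delta}\le a_it,\qquad\sum_jb_j\le b_i.$$
Each of these sets has height at most $d-1$. The induction hypothesis, superadditivity, monotonicity and \eqref{eq:geom} now give
\begin{align*}
  m&\le1+\sum_jM_{d-1}(a_j,b_j)\\
   &\le1+M_{d-1}(a_it,b_i)=1+M-a_i\le M.
\end{align*}
This contradiction proves \eqref{eq:claim}.

Let $L$ be the length of a longest chain of stages. Then $X_n=V$ has height at most $L+1$, while $a_n=1$ and $b_n=1+1/\epsilon$. With $t=(1+1/\epsilon)^{1/(L+1)}$, \eqref{eq:claim} and \eqref{eq:geom} give $n(t-1)\le1/\epsilon$. That is, $t\le1+1/(\epsilon n)$. Taking logarithms proves the first inequality of the theorem. The second follows from $\ln(1+z)\le z$. \hfill\IEEEQED

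\section{Proof of Proposition~\ref{prop:nestedUB}}\label{app:nestedUB}

Halve $V$ repeatedly, so that at depth $j\in\Set{0,\dotsc,k}$ it is divided into $2^j$ \emph{cells} of size $n_j=n/2^j$. Let $\mathbb{F}$ be a finite field with at least $n$ elements, and measure entropy in symbols of $\mathbb{F}$.

For $j=1,\dotsc,k$, let $u_j=(k-j+2)n_j$, and let $\mathsf{A}_j,\mathsf{B}_j\in\mathbb{F}^{u_j}$ be uniform, with all these vectors independent. Assign distinct scalars $\theta_C\in\mathbb{F}$ to the cells $C$ of depth $j$. For every $j$, the $l$th user of such a cell $C$ observes $\mathsf{A}_j+\theta_C\mathsf{B}_j$ and the $l$th coordinate of $\mathsf{B}_j$.

For a nonempty set $S$, the observations of depth $j$ have entropy $u_j+|S|$ if $S$ lies in one cell of that depth, and entropy $2u_j$ otherwise.
Let $d(S)$ be the largest depth of a cell containing $S$, and let $U=\sum_ju_j$. Since $u_j=(k-j+1)n_{j-1}-(k-j)n_j$, we have $\sum_{j>d}u_j=(k-d)n_d$. Therefore, with $d=d(S)$,
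\begin{equation}\label{eq:Hcells}
  H(S)=U+d|S|+(k-d)n_d\ge U+k|S|.
\end{equation}
In particular, $H(V)=U+kn$. The vector with all entries $k$ is thus $kn$-feasible, and $V$ is tight for it. By \eqref{eq:equiv}, $R\le kn$.

Consider an SO with sum-rate at most $(1+\epsilon)kn$, and a stage $X$ with $d=d(X)<k$. The cells of depth $d+1$ split $X$ into two nonempty sets $X'$ and $X''$. Bounding the contribution of each depth $j>d+1$ by $2u_j$ gives
$$H(X')+H(X'')\le2U+(d+1)|X|+(k-d-1)n_d.$$
By \eqref{eq:minsum} and \eqref{eq:Hcells},
\begin{align*}
  \RACO(X)&\ge2H(X)-H(X')-H(X'')\\
          &\ge H(X)-U+n_d-|X|.
\end{align*}
By \eqref{eq:nec}, on the other hand, $\RACO(X)\le H(X)-U+\epsilon kn$. Hence $n_d-\epsilon kn\le|X|\le n_d$.

Nested stages have distinct sizes. So there are at most $\epsilon kn+1$ of them for each $d<k$, and at most $n_k\le\epsilon n$ for $d=k$. As $\epsilon n\ge1$, the total is at most $(k^2+k+1)\epsilon n$. \hfill\IEEEQED

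\section{Proof of Corollary~\ref{coro:every}}\label{app:every}

For $|X|\ge2$, let $\mathcal{S}(X)$ be the SO on the ground set $X$ given by Corollary~\ref{coro:K} with $K=\max\Set{1,|X|-w+1}$. If $\RACO(X)=0$, take instead a chain of $|X|-1$ stages with zero rates. Each stage of $\mathcal{S}(X)$ has at most $w$ participants, and its last stage $X$ satisfies \eqref{eq:every}.

Start with $\mathcal{S}(V)$, and visit every stage before the stages inside it. If the visited stage $X$ violates \eqref{eq:every}, replace the part of the schedule within $X$ by $\mathcal{S}(X)$, and let $\mathbf{z}$ be the new vector of $X$. Fix a user $i_0\in X$, with unit vector $\mathbf{e}$. For each stage $Y\supsetneq X$, replace the restriction of $\rv^Y$ to $X$ by
$$\mathbf{z}+\big(r^Y(X)-z(X)\big)\mathbf{e},$$
and call the result $\bar{\rv}^Y$. The coefficient of $\mathbf{e}$ is positive, since $r^Y(X)\ge r^X(X)>z(X)$, and it is nondecreasing in $Y$. So Definition~\ref{def:SO}(b) is preserved, and so are integrality and the sum-rate of $Y$.

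To see that $\bar{\rv}^Y\in\RRCO(Y)$, we need
$$H(S)-\bar r^Y(S)\ge H(Y)-\bar r^Y(Y)$$
for all nonempty $S\subseteq Y$. If $S$ contains or avoids $X$, neither side has changed. Otherwise, $\mathbf{z}\in\RRCO(X)$ and submodularity give
\begin{align*}
  \bar r^Y(X\setminus S)&\ge H(X)-H(X\cap S)\\
  &\ge H(S\cup X)-H(S).
\end{align*}
The inequality for $S$ then follows from the one for $S\cup X$.

Later replacements do not remove a visited stage, and they change neither its participants nor its sum-rate. There are therefore at most $n-1$ visits, each taking $O(n\cdot\SFM(n))$ time. \hfill\IEEEQED

\section{Proof of Theorem~\ref{theo:linear}}\label{app:linear}

The constraints of $\RRCO(V)$ for the sets $V\setminus\Set{i}$ give $h\le R$. Also $h>0$, since otherwise the zero vector would be achievable. Let $\alpha_0=\frac{w}{w-1}h$.

Run Algorithm~\ref{algo:pass} with any labeling and any $\alpha\ge\alpha_0$. Each leaf $i$ has $r_i=f_\alpha(\Set{i})\ge\alpha-h\ge\alpha/w$, and all other rates are nonnegative. If user $i$ is the $s$th leaf and $s\ge2$, then $V_i$ is not tight. Hence
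$$s\alpha/w\le r(V_i)<f_\alpha(V_i)\le\alpha.$$
So there are at most $w-1$ leaves. Every block contains a leaf, and the pass therefore takes $O(n\cdot\SFM(w))$ time. If also $\alpha\ge R$, it returns an SO with at least $n-w+1$ stages. It remains to compute $\max\Set{R,\alpha_0}$, after which one pass at this value, or at its ceiling, finishes the proof.

Run the pass at $\alpha_0$, and let $\Pat$ be its final partition. If $\Pat=\Set{V}$, then $R\le\alpha_0$ by \eqref{eq:equiv}. Otherwise, treat the at most $w-1$ blocks of $\Pat$ as super-users, and compute their minimum sum-rate $R'$ by PAR in $O(w\cdot\SFM(w))$ time. Lemma~\ref{lemma:pass}(c) and \eqref{eq:minsum} give $\alpha_0<R'\le R$. We show that $R'=R$.

Let $\mathcal{Q}$ and $\rv'$ be the final partition and the vector of a pass at $R'$. Suppose that some $B\in\Pat$ meets exactly $t\ge2$ blocks $C_1,\dotsc,C_t$ of $\mathcal{Q}$, with union $Y$.
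The set $B$ is tight for an $\alpha_0$-feasible vector, so $f_{\alpha_0}(B)\le\sum_lf_{\alpha_0}(B\cap C_l)$. As $R'>\alpha_0$, the same holds for $f_{R'}$. Adding $C_1,\dotsc,C_t$ to $B$ one at a time and using submodularity,
\begin{align*}
  f_{R'}(Y)&\le f_{R'}(B)+\sum_l\big(f_{R'}(C_l)-f_{R'}(B\cap C_l)\big)\\
  &\le\sum_lf_{R'}(C_l)=r'(Y).
\end{align*}
Then $Y$ is tight for $\rv'$, contrary to Lemma~\ref{lemma:pass}(a).

Thus $\mathcal{Q}$ is a partition of the super-users. If $|\mathcal{Q}|\ge2$, Lemma~\ref{lemma:pass}(c) would contradict \eqref{eq:minsum} for the super-user system. So $\mathcal{Q}=\Set{V}$, and $R\le R'$ by \eqref{eq:equiv}. \hfill\IEEEQED

\end{document}
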